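# Memory versus step size: nearly tight rates for balanced single-call methods for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much a step size rule can speed up the golden ratio algorithm and related methods. We consider methods that evaluate the operator once per iteration and are *balanced with memory $M$*: the coefficient of each operator value stays within a constant factor of a limiting value and approaches it geometrically over about $M$ iterations. The class contains the golden ratio algorithm and inertial reflected gradient methods with arbitrary nonnegative step sizes, provided that averaging weights and inertia stay bounded away from one. We construct one monotone Lipschitz problem in $\ell^2$ on which every such method with iterates in a fixed ball has residual at least $(NM)^{-1/2}$, up to logarithmic factors, after $N\ge M$ iterations. The coefficients may be chosen with full knowledge of the problem. Conversely, a golden ratio algorithm with a second, slow average attains the order $(NM)^{-1/2}$ on every solvable unconstrained monotone Lipschitz problem once $N$ exceeds a constant multiple of $M\log N$. The lower bound also holds for smooth convex–concave saddle point problems.

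**Keywords** Variational inequality · Golden ratio algorithm · Self-adaptive step size · Inertial method · Lower complexity bound

**Mathematics Subject Classification** 65K15 · 90C33 · 90C60 · 47H05

## 1 Introduction

Let $\mathcal C$ be a closed convex subset of a real Hilbert space $H$. The equilibrium problem asks for $x^*\in\mathcal C$ with $f(x^*,y)\ge0$ for all $y\in\mathcal C$. The golden ratio algorithm of Malitsky [2], extended to this problem by Nguyen [3], needs one strongly convex program per iteration:

$$x_n=(1-\delta_n)y_n+\delta_nx_{n-1},\qquad y_{n+1}=\operatorname*{argmin}_{y\in\mathcal C}\Big\{\lambda_nf(y_n,y)+\tfrac12\|y-x_n\|^2\Big\}.\tag{1}$$

Yang and Liu [1] gave a self-adaptive rule for $\lambda_n$ that requires no Lipschitz-type constants. In their experiments it was usually faster than a fixed step computed from those constants. Larger parameter ranges and further rules for this and related methods appear in [4–6]. This raises the question of how much can be gained by choosing step sizes well.

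We study the basic case $\mathcal C=H$, $f(x,y)=\langle F(x),y-x\rangle$, where $F$ is monotone and Lipschitz. The error is measured by the residual $\|F(y_n)\|$. The analysis in [1] makes the squared residuals summable, so the best of $N$ iterates has residual $O(N^{-1/2})$. Anchoring [7] and vanishing damping [8] achieve the optimal order $N^{-1}$. Both keep revising the coefficients of very old operator values.

For methods with constant coefficients, lower bounds of order $N^{-1/2}$ were proved by Golowich et al. [9, 10] using affine operators. Affine operators do not suffice when the steps vary. Wu, Zheng, Cai and Luo [11] showed that long steps alone accelerate the extragradient and optimistic gradient methods on biaffine games, and they asked whether this extends to convex–concave problems or to monotone variational inequalities. In smooth convex minimization, step sizes alone do accelerate gradient descent. Lower bounds for predetermined schedules in that setting are given in [12, 13].

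We show that, for balanced single-call methods with bounded iterates (Definition 2.1), the best rate with memory $M$ is

$$\frac1{\sqrt{NM}}\qquad\text{up to logarithmic factors.}$$

This joins the order $N^{-1/2}$ at $M=1$ to the order $N^{-1}$ at $M=N$. The lower bound, Theorem 4.1, uses one problem for all horizons, all memories and all coefficients. It therefore covers self-adaptive rules and line searches, including adaptive choices of inertia and averaging weights within the class. In this class, an improvement of the exponent requires a memory that grows like a power of $N$. Theorem 3.1 shows that such a memory is also sufficient.

The restrictions should be kept in mind. The hard problem is infinite-dimensional, and the lower bound deteriorates polynomially with the size of the iterates. The class contains neither the extragradient method nor (1) with $\delta_n\to1$.

The proof borrows three ideas: placing a kink where a long step will meet it [14], passing an error through orthogonal blocks at selected steps [12], and allowing one new coordinate per evaluation [15]. To treat all coefficient sequences at once, we store the error in slowly moving wave packets. To obtain the correct dependence on $M$, we pass it on through a tree of monotone relays.

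Section 2 defines the class and collects estimates. Section 3 presents the algorithm, Section 4 proves the lower bound, and Section 5 treats saddle point problems.

## 2 Preliminaries

**Definition 2.1** Let $\beta\ge2$ and $M\ge1$ be integers. Points $y_0,\dots,y_N$ form a *$(\beta,M)$-sequence* for $F:H\to H$ if

$$y_n=y_0-\sum_{i<n}\kappa_{n,i}h_iF(y_i),\tag{2}$$

where

$$h_i\ge0,\qquad \beta^{-1}\le\kappa_{n,i}\le\beta,\qquad|\kappa_{n,i}-1|\le\beta e^{-(n-i)/M}.\tag{3}$$

A method that generates such sequences is called *balanced with memory $M$*. No condition is imposed on the size or variation of the $h_i$.

**Remark 2.1** The following methods are balanced for arbitrary $\lambda_n\ge0$.

(i) Recursion (1) with $\mathcal C=H$, $x_0=y_0$ and $0\le\delta_n\le\bar\delta<1$. Here $h_i=(1-\delta_{i+1})\lambda_i$, $\kappa_{i+1,i}=(1-\delta_{i+1})^{-1}$, and all other $\kappa_{n,i}$ equal $1$. Thus $M=1$, and $\beta$ depends only on $\bar\delta$.

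(ii) The inertial reflected scheme

$$x_{n+1}=x_n+\theta_n(x_n-x_{n-1})-\lambda_nF(y_n),\qquad y_{n+1}=x_{n+1}+\gamma_n(x_{n+1}-x_n),$$

with $x_{-1}=x_0=y_0$, $0\le\theta_n\le\bar\theta<1$ and $0\le\gamma_n\le\bar\gamma$. Here $h_i=\lambda_i(1+\theta_{i+1}+\theta_{i+1}\theta_{i+2}+\cdots)$, $1-\bar\theta\le\kappa_{n,i}\le1+\bar\gamma$, and $\kappa_{n,i}-1=O(\bar\theta^{\,n-i-1})$. Hence $\beta$ and $M$ depend only on $\bar\theta$ and $\bar\gamma$.

From now on, $c$ and $C$ denote positive constants that depend only on $\beta$ and may change from line to line. Put

$$t_n=\sum_{0\le i<n}h_i,\qquad s_{k,n}=\sum_{k\le i<n}\kappa_{n,i}h_i,\qquad s_n=s_{0,n}.$$

One can regard $t_n$ as the elapsed time and $s_n$ as the time at which $F$ is sampled. For an interval of integers $J\subset[0,N-1]$, put

$$h(J)=\sum_{i\in J}h_i,\qquad U(J)^2=\sum_{i,n\in J}h_ih_ne^{-|n-i|/M},\qquad\Theta=U([0,N-1])^2.$$

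For disjoint intervals, the numbers $U(J)^2$ add up to at most $\Theta$.

**Lemma 2.1** *For every interval $J$ and every integer $n$,*

$$\sum_{i\in J}h_ie^{-|n-i|/M}\le U(J),\qquad h(J)^2\le3\lceil|J|/M\rceil\,U(J)^2.$$

*In particular, for $k\le n$,*

$$\sum_{i<k}|\kappa_{n,i}-1|h_i\le\beta e^{-(n-k)/M}\sqrt\Theta.\tag{4}$$

*Proof* For the first inequality, square the sum and use $|i-j|\le|n-i|+|n-j|$. An interval $J'$ with at most $M$ elements satisfies $h(J')^2\le3U(J')^2$. Splitting $J$ into such intervals and applying the Cauchy–Schwarz inequality gives the second. Finally, (4) follows from (3) and the first inequality at the index $k$. □

The next two lemmas describe (2) for operators with a small Lipschitz constant.

**Lemma 2.2** *Let $J=[k,l]$ and let $W>0$ satisfy $W\ge16\beta U(J)$. Let $G$ be monotone and $(2/W)$-Lipschitz with $G(0)=0$. If $w_n=\sum_{k\le i<n}\kappa_{n,i}h_i(\phi_i-G(w_i))$ for some vectors $\phi_i$, then*

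$$\|w_n\|\le6\beta\sum_{k\le i<n}h_i\|\phi_i\|\qquad(k\le n\le l+1).$$

*Proof* Fix $n$, let $S$ be the last sum, and write $U=U(J)$. Put $x_i=\sum_{k\le j<i}h_j(\phi_j-G(w_j))$. Let $Y$ be the largest of the norms $\|x_i\|,\|w_i\|$ with $k\le i\le n$, and put $g=2Y/W$. Then $\beta gU\le Y/8$ and

$$d_i:=\|w_i-x_i\|\le\beta\sum_{k\le j<i}e^{-(i-j)/M}h_j(\|\phi_j\|+g)\le\beta S+Y/8.$$

Since $\langle G(w_i),w_i\rangle\ge0$,

$$\|x_{i+1}\|^2-\|x_i\|^2\le2h_igd_i+h_i^2g^2+2Yh_i\|\phi_i\|.$$

Summing, and using the first bound on $d_i$ with Lemma 2.1, gives

$$\|x_i\|^2\le2\beta gUS+\beta g^2U^2+2YS\le3YS+Y^2/64.$$

Hence $Y\le\sqrt{3YS}+\beta S+Y/4\le Y/2+(3+\beta)S$, so $Y\le6\beta S$. □

**Lemma 2.3** *Let $J=[k,l]$ and $\eta=\beta U(J)/W\le1/16$. Let $B$ be skew-adjoint with $\|B\|\le1/W$, and let $\|\mathbf e\|=1$. Suppose that*

$$w_n=c_n\mathbf e+\sum_{k\le i<n}\kappa_{n,i}h_iBw_i,\qquad|c_n-1|\le\gamma e^{-(n-k+1)/M},\qquad0\le\gamma\le\beta.$$

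*Then there is $X$ with $\|X-\mathbf e\|\le\eta$ such that, for $k\le n\le l+1$,*

$$\|w_n-e^{s_{k,n}B}X\|\le C\big(\eta^2+\gamma\sqrt N\,e^{-(n-k)/M}\big).$$

*Proof* Put $x_n=\mathbf e+\sum_{k\le i<n}h_iBw_i$ and $\mu_n=\sum_{k\le i<n}h_ie^{-(n-i)/M}$. Let $Y$ be the largest of all $\|x_n\|,\|w_n\|$. We have $w_n-x_n=(c_n-1)\mathbf e+r_n$, where

$$r_n=\sum_{k\le i<n}(\kappa_{n,i}-1)h_iBw_i,\qquad\|r_n\|\le\beta\mu_nY/W\le\eta Y.$$

The operators $e^{sB}$ are isometries, and $\|e^{sB}-I-sB\|\le s^2/(2W^2)$. Therefore

$$\|x_{n+1}-e^{h_nB}x_n-h_n(c_n-1)B\mathbf e\|\le(\beta h_n\mu_n+h_n^2/2)Y/W^2.$$

The right sides sum to at most $\eta^2Y$. Thus $\|x_n-e^{(t_n-t_k)B}X_n\|\le\eta^2Y$, where

$$X_n=\mathbf e+\sum_{k\le i<n}h_i(c_i-1)e^{-(t_{i+1}-t_k)B}B\mathbf e.$$

Take $X=X_{l+1}$. Lemma 2.1 gives $\|X_n-\mathbf e\|\le\eta$ and $\|X-X_n\|\le\gamma e^{-(n-k)/M}$. It follows that $Y\le1+\eta+\beta+(\eta+\eta^2)Y$, so $Y\le2\beta$.

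Now put $d=s_{k,n}-(t_n-t_k)$. Then $|d|\le\eta W$ and

$$r_n-dBx_n=\sum_{k\le i<n}(\kappa_{n,i}-1)h_iB(w_i-x_n),\qquad\|w_i-x_n\|\le|c_i-1|+\eta Y+(t_n-t_i)Y/W.$$

The three terms contribute at most $\beta\gamma e^{-(n-k)/M}h(J)/W$, $\eta^2Y$ and $\eta^2Y$, respectively. For the last one we used $\sum_ih_i(t_n-t_i)e^{-(n-i)/M}\le U(J)^2$. Since $h(J)/W\le\sqrt N$ and $\|x_n+dBx_n-e^{dB}x_n\|\le\eta^2Y/2$, the assertion follows. □

## 3 Algorithm and its convergence

Let $F:H\to H$ be monotone and $L$-Lipschitz, with $F(y^*)=0$. We couple $y$ weakly to an auxiliary variable $w$, as in smoothed descent–ascent [17], and apply (1) with $\delta_n=1/2$ to the pair.

**Algorithm 3.1**

(Step 0) Choose $y_0\in H$ and an integer $M\ge1$. Set $\mathbf x_0=\mathbf y_0=(y_0,y_0)$, $\lambda=1/(9L)$ and $n=0$.

(Step 1) Given $\mathbf y_n=(y_n,w_n)$, compute $G_n=\mathbf F(\mathbf y_n)$, where

$$\mathbf F(y,w)=\Big(F(y)+\frac LM(y-w),\ \frac LM(w-y)\Big).$$

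(Step 2) Compute $\mathbf y_{n+1}=\mathbf x_n-2\lambda G_n$ and $\mathbf x_{n+1}=\frac12(\mathbf x_n+\mathbf y_{n+1})$. Increase $n$ by one and go to Step 1.

**Lemma 3.1** *The points $y_n$ form a $(4,9M)$-sequence for $F$.*

*Proof* With $G_{-1}=0$ we have $\mathbf y_{n+1}=\mathbf y_n-2\lambda G_n+\lambda G_{n-1}$. Hence the coefficient of $-\lambda F(y_i)$ in $y_{i+k}+w_{i+k}$ is $2$ for $k=1$ and $1$ for $k\ge2$. With $a=2/(9M)$, its coefficient $r_k$ in $y_{i+k}-w_{i+k}$ satisfies

$$r_1=2,\qquad r_2=1-4a,\qquad r_{k+1}=(1-2a)r_k+ar_{k-1}\quad(k\ge2).$$

By induction, $0\le r_k\le2(1-a/2)^{k-1}$. Thus (2) holds with $h_i=\lambda/2$, $\kappa_{i+1,i}=4$ and $\kappa_{i+k,i}=1+r_k$ for $k\ge2$. These numbers satisfy (3) with parameters $(4,9M)$. □

**Theorem 3.1** *Let $F:H\to H$ be monotone and $L$-Lipschitz, let $F(y^*)=0$, and put $d=\|y_0-y^*\|$. For $n\ge1$, Algorithm 3.1 satisfies $\|y_n-y^*\|\le3d$ and*

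$$\|F(y_n)\|\le60Ld\Big(\frac1{\sqrt{nM}}+e^{-n/(72M)}\Big).$$

*In particular, $\|F(y_n)\|\le120Ld/\sqrt{nM}$ if $n\ge2$ and $n\ge72M\log n$.*

*Proof* We may take $L=1$. Then $\mathbf F$ is $3$-Lipschitz, vanishes at $\mathbf y^*=(y^*,y^*)$, and satisfies

$$\langle\mathbf F(y,w)-\mathbf F(y',w'),(y-y',w-w')\rangle\ge\|(y-w)-(y'-w')\|^2/M.\tag{5}$$

Also $\mathbf x_{k+1}=\mathbf x_k-\lambda G_k$ and $\mathbf y_k=\mathbf x_k-\lambda G_{k-1}$. Write $G_k=(G_k',G_k'')$. Following the last-iterate analysis of [16], put

$$p_k=\mathbf F(\mathbf x_k),\qquad\epsilon_k=\|p_k-G_{k-1}\|^2,\qquad V_k=\|p_k\|^2+2\epsilon_k.$$

Then $V_0\le3d^2$. By (5) and the Lipschitz condition,

$$\|p_{k+1}\|^2-\|p_k\|^2\le\epsilon_{k+1}-\|p_k-G_k\|^2-\frac{2\lambda}M\|G_k'-G_k''\|^2,\qquad\epsilon_{k+1}\le\frac14\big(\|p_k-G_k\|^2+\epsilon_k\big).$$

Consequently,

$$V_k-V_{k+1}\ge\epsilon_k+\frac14\|p_k-G_k\|^2+\frac{2\lambda}M\|G_k'-G_k''\|^2.\tag{6}$$

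Since $V_k\le2\epsilon_k+2\|p_k-G_k\|^2+4\|G_k'-G_k''\|^2+6\|G_k''\|^2$, we obtain

$$V_{k+1}\le(1-\zeta)V_k+6\zeta\|G_k''\|^2,\qquad\zeta=\frac1{18M}.\tag{7}$$

Next, expanding the square gives

$$\|\mathbf x_{k+1}-\mathbf y^*\|^2\le\|\mathbf x_k-\mathbf y^*\|^2-2\lambda\langle G_k,\mathbf y_k-\mathbf y^*\rangle+\lambda^2\|G_k-G_{k-1}\|^2.$$

By (5), the inner product is at least $M\|G_k''\|^2$. By (6), $\|G_k-G_{k-1}\|^2\le8(V_k-V_{k+1})$. Summation yields

$$\|\mathbf x_n-\mathbf y^*\|^2+2\lambda M\sum_{k<n}\|G_k''\|^2\le3d^2.$$

The sequence $V_k$ is nonincreasing. Iterating (7) and averaging over $n/2\le k\le n$, we get

$$V_n\le3d^2e^{-n/(36M)}+162d^2/(nM).$$

Finally, (6) gives $\|G_n\|\le3\sqrt{V_n}$. The two assertions follow from $F(y_n)=G_n'+G_n''$ and $\mathbf y_n=\mathbf x_n-\lambda G_{n-1}$. □

## 4 A lower bound for all step sizes

We shall show that bounded iterates force $\Theta\le NM$ up to logarithmic factors. A rotation with frequency about $\Theta^{-1/2}$ then gives the lower bound.

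### 4.1 The problem

The operator is a direct sum of test operators of two kinds.

*Rotations.* For $s=1,2,\dots$, take $y\mapsto-\mathrm i2^{-s}y$ on $\mathbb C=\mathbb R^2$, with initial point $1$.

*Trees.* Let $E=L^2([-1,1],d\nu/2;\mathbb C)$, regarded as a real Hilbert space, and put $e_t(\nu)=e^{\mathrm it\nu}$. Then $\langle e_s,e_t\rangle=\operatorname{sinc}(s-t)$, where $\operatorname{sinc}t=(\sin t)/t$. Multiplication by $\mathrm i\nu/W$ is a skew-adjoint operator $B$ of norm $1/W$, and $e^{tWB}e_s=e_{s+t}$.

A *relay* with parameters $W\ge1$ and $b,v>0$ acts on $(\sigma,\xi)\in\mathbb R\times\mathbb R^P$. Put

$$u_0=W^{-1/2}\min\{(\sigma-b)_+,v\},\qquad u_\iota=\min\{u_{\iota-1},\xi_\iota\},\qquad f_\iota=u_{\iota-1}-u_\iota\quad(1\le\iota\le P),$$

and define $\Gamma(\sigma,\xi)=(W^{-1/2}u_0,-f_1,\dots,-f_P)$. We call $W^{-1/2}u_0$ the *gate term* and $f_\iota\ge0$ the *flows*. The relay is *active* if $u_0>0$.

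A tree has levels $1,\dots,q+1$, where $q\ge1$ and level $1$ consists of the root. Every node of level $j\le q$ has $P$ children. The parameters are:

- integers $q\ge1$ and $\beta\ge2$, and we put $\omega=1/(4\beta)$;
- powers of two $P,W_1,\dots,W_{q+1}\ge2$;
- for each $j\le q$, a number $v_j\in2^{\mathbb Z}$ and positive integers $r_j$ and $2\tau_j$, and we put $b_j=r_jv_j$.

Each node carries a variable $(z,w)\in\mathbb R\times E$. A node of level $j\le q$ has a relay with parameters $W_j,b_j,v_j$. Its arguments are $\sigma=\langle e_{\tau_j},w\rangle$, computed at the node, and $\xi_\iota=z_\iota+\omega\langle e_0,w_\iota\rangle$, computed at its children. The component of the test operator at a node of level $j$ is

$$\big(-f,\ \ -B_jw+W_j^{-1/2}u_0e_{\tau_j}-\omega fe_0\big).\tag{8}$$

Here $B_j$ is multiplication by $\mathrm i\nu/W_j$, the number $u_0$ comes from the node's own relay, and $f$ is the flow it receives from its parent. The root receives no flow, and the leaves have no gate term. The initial point has $w=e_0$ at the root and all other components zero.

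**Lemma 4.1** *Every test operator vanishes at $0$ and has the form $G-B$, where $B$ is skew-adjoint, $\|B\|\le1$, and*

$$\langle G(x)-G(x'),x-x'\rangle\ge\tfrac16\|G(x)-G(x')\|^2.\tag{9}$$

*In particular, it is monotone and $7$-Lipschitz.*

*Proof* Only trees need an argument. Let $\Delta$ denote the difference of a quantity at two arguments of a relay. The definition of $u_0$ gives $W^{-1/2}\Delta u_0\Delta\sigma\ge(\Delta u_0)^2$. The quantities $-f_\iota$ and $\xi_\iota-u_\iota$ are both nondecreasing functions of $\xi_\iota-u_{\iota-1}$. Therefore

$$-\sum_\iota\Delta f_\iota\Delta\xi_\iota\ge\sum_\iota(\Delta u_\iota-\Delta u_{\iota-1})\Delta u_\iota\ge\frac12\sum_\iota(\Delta f_\iota)^2-\frac12(\Delta u_0)^2.$$

Adding the two estimates gives $\langle\Delta\Gamma,\Delta(\sigma,\xi)\rangle\ge\frac12\|\Delta\Gamma\|^2$. The nonlinear part of (8) is $T^*\circ(\bigoplus\Gamma)\circ T$, where the linear map $T$ lists all relay arguments. Since $\|T\|^2\le3$, (9) follows. □

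Put $\varpi(k)=1/(4k\log^2(k+1))$. Then $\sum_{k\ge1}\varpi(k)<1$ and $\varpi(k)\ge1/(4k^2)$. Give rotation number $s$ the weight $\varpi(s)$. Describe a tree by the list

$$q,\quad\beta,\quad\log_2P,\quad(\log_2W_j)_{j\le q+1},\quad\big(\log_2(v_j/v_{j-1}),\,r_j,\,2\tau_j\big)_{j\le q},$$

where $v_0=1$. Each signed entry $d=\log_2(v_j/v_{j-1})$ is encoded injectively by a positive integer at most $2|d|+1$. Give the tree the product of the values of $\varpi$ at the entries. All weights together sum to at most $2$. Normalize them to probabilities $\pi_\alpha$, where $\alpha$ indexes the test operators $F_\alpha$ and their initial points $y_0^\alpha$. On the Hilbert direct sum, define

$$F(y)=\big(\sqrt{\pi_\alpha}\,F_\alpha(y_\alpha/\sqrt{\pi_\alpha})\big)_\alpha,\qquad y_0=(\sqrt{\pi_\alpha}\,y_0^\alpha)_\alpha.\tag{10}$$

The space is isometric to $\ell^2$, we have $\|y_0\|=1$, and $F$ has the properties in Lemma 4.1. A $(\beta,M)$-sequence for $F$ splits into sequences $y_n^\alpha$ for the $F_\alpha$ with the same coefficients, and

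$$\|y_n\|^2=\sum_\alpha\pi_\alpha\|y_n^\alpha\|^2,\qquad\|F(y_n)\|^2=\sum_\alpha\pi_\alpha\|F_\alpha(y_n^\alpha)\|^2.\tag{11}$$

We may therefore select a test operator after seeing all coefficients, at the price of its weight.

### 4.2 Bounded iterates restrict the steps

Fix a $(\beta,M)$-sequence for (10), with $N\ge2$ and $M\le N$. Put

$$D=\max_{n\le N}\|y_n\|\ge1,\qquad\Lambda=\lceil C_0D\log(N+\Theta)\rceil,\qquad\ell=M\Lambda.$$

The constant $C_0=C_0(\beta)$ is taken sufficiently large. Then $\Lambda$ dominates the constants $C$ in this subsection, none of which depends on $C_0$. Moreover, $e^{-\Lambda}$ times any fixed power of $\Lambda(N+\Theta)$ is as small as required.

The first lemma shows that isolated long steps cannot account for almost all of $\Theta$.

**Lemma 4.2** *If $\Theta\ge4\Lambda^6$, then $Q:=\sum_{i<n<N}h_ih_ne^{-(n-i)/M}>\Theta/\Lambda^9$.*

*Proof* Suppose otherwise. Choose $\nu=2^{-s}$ with $\Lambda^6\le\nu^2\Theta<4\Lambda^6$, so that $\nu^2Q\le4\Lambda^{-3}$. In this proof, $y_n\in\mathbb C$ denotes the sequence of that rotation. By (11), $|y_n|\le CDs\le\Lambda$. Put

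$$x_n=1+\mathrm i\nu\sum_{i<n}h_iy_i,\qquad\mu_n=\sum_{i<n}h_ie^{-(n-i)/M}.$$

Then $|y_n-x_n|\le\beta\nu\mu_n\Lambda$ and $\sum_{n<N} h_n\mu_n=Q$. Since $\mathrm iy_n$ is orthogonal to $y_n$,

$$|x_{n+1}|^2-|x_n|^2\ge\tfrac12\nu^2h_n^2|x_n|^2-\Lambda^2\big(2\beta\nu^2h_n\mu_n+\beta^2\nu^4h_n^2\mu_n^2\big).$$

The subtracted terms sum to at most $C/\Lambda\le1/2$. Hence $|x_n|^2\ge1/2$ for all $n$, and $|x_N|^2\ge\nu^2(\Theta-2Q)/4\ge\Lambda^6/9$.

Choose $n$ with $h_n$ maximal. From $\mu_N^2\le2Q+h_n\mu_N$ we get $\nu\mu_N\le\nu h_n+1$. Together with $|x_N|\le\Lambda(1+\beta\nu\mu_N)$, this gives $\nu h_n\ge c\Lambda^2$. Then $\nu\mu_n\le\nu Q/h_n\le C\Lambda^{-5}$, so $|y_n|\ge1/2$ and $|x_n|\le\Lambda+1$. By (2) and (3),

$$|y_{n+1}|\ge\nu h_n|y_n|/\beta-|x_n|-\beta\nu\mu_n\Lambda>\Lambda,$$

a contradiction. □

**Lemma 4.3** *Suppose that $\Theta\ge NM\Lambda^{400}$. Then there are $K>0$ and intervals $I_j=[k_j,m_j]\subset[0,N-1]$, $1\le j\le q$, with the following properties:*

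(i) *$m_j=\min\{k_j+2\ell,N\}-1$ and $k_{j+1}>m_j+\ell$;*

(ii) *$I_j$ splits into a left part $I_j^-$ and a right part $I_j^+$ with $h(I_j^\pm)\ge K$;*

(iii) *$qK^2\ge\Theta/\Lambda^{22}$ and $K\ge M\Lambda^4$.*

*Proof* Consider the nonempty windows $[b\ell,(b+2)\ell-1]\cap[0,N-1]$, $b=0,1,\dots$. Let $S_b$ be the sum of the $h_i$ in window $b$. Let $K_b$ be the largest possible value of the smaller of the two sums obtained by splitting it into a left and a right part, possibly empty.

The weights strictly before and strictly after a weighted median each sum to at most $K_b$. Hence $\sum_{i<n}h_ih_n\le2K_bS_b$ within the window. Any two indices at distance at most $\ell$ lie in a common window. Lemma 2.1 gives $\sum S_b^2\le12\Lambda\Theta$ and $t_N^2\le3N\Theta$. By Lemma 4.2,

$$\Theta/\Lambda^9<Q\le2\Big(12\Lambda\Theta\sum K_b^2\Big)^{1/2}+3Ne^{-\Lambda}\Theta.$$

Thus $\sum K_b^2\ge2\Theta/\Lambda^{20}$.

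Discard the windows with $K_b^2<\Theta/(N\Lambda^{20})$. The remaining values $K_b$ lie in at most $C\Lambda$ dyadic ranges. Selecting one range $[K,2K)$ and one residue of $b$ modulo $3$ gives (i), (ii) and $qK^2\ge\Theta/\Lambda^{22}$. The last assertion follows from $q\le\lceil N/\ell\rceil\le N/M$. □

The next lemma is the central step. Each interval $I_j$ will transfer the error to the next level of a tree and amplify it.

**Lemma 4.4** *We have $\Theta<NM\Lambda^{400}$.*

*Proof* Suppose otherwise, and take the intervals of Lemma 4.3. Put $k_{-1}=k_0=0$, $m_0=-\ell-1$ and $m_{q+1}=N-1$. For $1\le j\le q+1$ define

$$J_j=[k_{j-2},m_j],\qquad\rho_j=\lceil U(J_j)/K\rceil\ge1,\qquad t_j^\circ=t_{m_{j-1}+1}.$$

Recall that $t_i=0$ for $i\le0$. Each $J_j$ has at least $M$ elements, and $J_j$ is disjoint from $J_{j+3}$. Hence $\sum|J_j|\le3N$ and $\sum U(J_j)^2\le3\Theta$. The latter gives $\sum\rho_j^2\le q\Lambda^{23}$. By the arithmetic–geometric mean inequality,

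$$\prod_{j\le q}|J_j|\le(3N/q)^q,\qquad\prod_{j\le q}\rho_j^2\le\Lambda^{23q}.\tag{12}$$

We use a tree with this $q$ and $\beta$, with $N\le P<2N$, and with

$$\Lambda^3\rho_j^2K\le W_j<2\Lambda^3\rho_j^2K.\tag{13}$$

Lemmas 2.2 and 2.3 then apply to level $j$ on $J_j$. The parameters $\tau_j,v_j,r_j$ will be chosen successively.

For a node of level $j$, let $w_n$ be its $w$-component at iterate $n$. Let $\bar w_n$ solve the same recursion with the same incoming flows, but without the node's own gate term. Call the node *charged with amplitude $a>0$* if:

(P1) $\|w_n\|\le a/10$ for $n<k_{j-1}$;

(P2) there is $X\in E$ with $\|X-ae_0\|\le a/25$ and

$$\|\bar w_n-e^{(s_n-t_j^\circ)B_j}X\|\le a\Lambda^{-4}\rho_j^{-2}\qquad(m_{j-1}+\ell<n\le m_j).$$

The induction hypothesis at level $j$ is as follows. The parameters of earlier levels have been fixed, and we have a number $R_j>0$ and a nonempty set $\mathcal N_j$ of nodes of level $j$. For all choices of the remaining parameters with $b_j\ge0.4R_j$, these nodes receive the same flows up to step $m_j$ and are charged with amplitudes in $[R_j,2R_j)$. Put $E_j=|\mathcal N_j|R_j^2$.

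For $j=1$, take the root and $R_1=1$, and apply Lemma 2.3 with $\gamma=0$. Now assume the hypothesis for some $j\le q$. We drop the index $j$ from $W,\rho,R,\tau,v,r,b$.

**Step 1: the exceptional indices.** Put $\hat t=t_{k_j-\ell}\ge t_j^\circ$ and $\tilde t=\hat t+K/(4\beta)$. By (3), (4), Lemma 2.1 and $h(I_j^-)\ge K$,

$$\hat t+3K/(4\beta)\le s_n\le\hat t+W/2\qquad(n\in I_j^+).\tag{14}$$

Let $V$ consist of those $n\in J_j$ that lie in $[k_{j-1},m_{j-1}+\ell]$, lie in $[k_j-\ell,m_j]$, or satisfy $s_n>\tilde t$. We claim that $V$ is covered by $C\Lambda$ intervals of length $\ell$.

Only indices $n<k_j-\ell$ with $s_n>\tilde t$ need attention. Put $d_n=\tilde t-t_n$, which is nonincreasing in $n$. For these indices $d_n\ge K/(4\beta)$, and (4) gives

$$d_n<s_n-t_n\le\beta(t_n-t_{n-\ell})+K/(8\beta).$$

Hence $d_{n-\ell}\ge(1+1/(2\beta))d_n$. Since all $d_n$ are at most $C\sqrt{N\Theta}$ and $K\ge1$, at most $C\Lambda$ such indices can be pairwise at distance $\ell$ or more. This proves the claim. Consequently,

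$$|V|\le p:=CM\Lambda^2,\qquad\sum_{n\in V}h_n\le C\Lambda^{3/2}\rho K,\qquad K/p\ge c\Lambda^2.\tag{15}$$

**Step 2: placing the gate.** Put $t^*=(\hat t-t_j^\circ)/W$ and $t^{**}=t^*+K/(4\beta W)$. Choose the integer $2\tau$ so that $t^*-\tau\in[-2,-3/2)$. By Lemma 2.1,

$$1\le2\tau\le6\sqrt{|J_j|/M}.\tag{16}$$

Choose $v\in2^{\mathbb Z}$ with $RK/(80\beta W)<v\le RK/(40\beta W)$.

For a node of $\mathcal N_j$, put $g(t)=\langle e_\tau,e^{tWB_j}X\rangle$. By (P2), $g$ and $g'$ differ by at most $a/25$ from $a\operatorname{sinc}(t-\tau)$ and its derivative. We use the elementary bounds

$$\operatorname{sinc}'\ge0.3\ \text{ on }[-3,-1],\qquad\operatorname{sinc}\le1/3\ \text{ on }(-\infty,-3],\qquad\operatorname{sinc}2>0.45.$$

They give $g'\ge R/4$ on $[\tau-3,\tau-1]$, $g<0.38a$ to the left of that interval, and $g(t^*)>0.41a$. Thus $g(t)\le g(t^{**})$ for all $t\le t^{**}$. By (14),

$$g\big((s_n-t_j^\circ)/W\big)\ge g(t^{**})+5v\qquad(n\in I_j^+).$$

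There is an integer $r$ with $g(t^{**})+v\le rv<g(t^{**})+2v$. It satisfies $rv\ge0.4R$ and $r\le C\Lambda^3\rho^2$. Fix the value of $r$ that occurs for the most nodes of $\mathcal N_j$, and call these nodes *good*. They form a fraction at least $c\Lambda^{-3}\rho^{-2}$ of $\mathcal N_j$.

We claim that the relay of a good node satisfies, up to step $m_j$,

$$u_0=0\ \text{ at steps outside }V,\qquad u_0=\bar u:=v/\sqrt W\ \text{ at steps in }I_j^+.\tag{17}$$

Before $k_{j-1}$ it is inactive by (P1). Suppose that before step $n$ it has been active only in $V$. Its gate term is at most $v/W$, so Lemma 2.2 with $G=-B_j$, together with (13) and (15), gives $\|w_n-\bar w_n\|\le v/2$. For $n>m_{j-1}+\ell$, the error in (P2) is also at most $v/2$. Therefore $\sigma$ is within $v$ of $g((s_n-t_j^\circ)/W)$. If $n\notin V$, this gives $\sigma\le b$. If $n\in I_j^+$, it gives $\sigma\ge b+v$. Induction on $n$ proves (17).

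**Step 3: the children of a good node.** These are at rest before $k_{j-1}$, the first index of $J_{j+1}$. For one child, let $f_i$ be its incoming flow at step $i$, and put $Z_n=\sum_{i<n}h_if_i$. The map given by $-B_{j+1}$ plus the child's gate term is monotone, is $(2/W_{j+1})$-Lipschitz, and vanishes at $0$. Hence, whatever its gate parameters are, (3) and Lemma 2.2 give

$$z_n\ge Z_n/\beta,\qquad\|w_n\|\le6\beta\omega Z_n,\qquad\xi_n\ge Z_n/(2\beta)\qquad(n\le m_{j+1}+1).\tag{18}$$

All arguments $\xi$ of the parent's relay are thus nonnegative. A child with $Z_n\ge2\beta\bar u$ has $\xi\ge\bar u$ from then on. It receives no further flow up to $m_{j+1}$ and does not affect the flows of its siblings. A child with $Z_n<2\beta\bar u$ has had $\|w\|\le3\beta\bar u$ throughout its history.

It follows by induction on $n$ that, whenever $b_{j+1}>3\beta\bar u$, all these flows coincide with those obtained when the gates of level $j+1$ are removed. We use the flows of that system and verify the condition on $b_{j+1}$ below. For $j=q$ there is no condition.

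The children with $Z_n>0$ form an initial segment, which grows by at most one child at each active step and does not grow at other steps. Indeed, the first child with $Z_n=0$ has $\xi=0$ and blocks all later ones. Since $P\ge N$, such a child exists at every step $n\le m_j$. Thus the flows at that step sum to $u_0$.

Assign to each child the number $a=\omega\sum_{n\in I_j^+}h_nf_n$. By (15) and (17), at most $p$ of these numbers are positive, and their sum is at least $\omega K\bar u$. Hence the children with

$$a\ge\omega K\bar u/(2p)\tag{19}$$

satisfy $\sum a^2\ge cK^2\bar u^2/p$.

Also $a\le C\sqrt{\Lambda\Theta}\,\bar u$, so the values in (19) lie in at most $C\Lambda$ dyadic ranges. Taking all good parents together, choose the range $[R_{j+1},2R_{j+1})$ with the largest sum of $a^2$, and let $\mathcal N_{j+1}$ consist of the children in it that satisfy (19). By (15) and (19), $0.4R_{j+1}>3\beta\bar u$, as required. Since $\bar u^2\ge cR^2/(\Lambda^9\rho^6K)$, we obtain

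$$E_{j+1}\ge\frac{cK}{M\Lambda^{15}\rho_j^8}\,E_j.\tag{20}$$

**Step 4: the selected children are charged.** A child in $\mathcal N_{j+1}$ receives a positive flow during $I_j^+$. By (18), its value of $Z$ at the start of $I_j^+$ is less than $2\beta\bar u$. By (15) and (19), $\bar u\le Ca/\Lambda^2$. This proves (P1), and also shows that the child receives no flow in $(m_j,m_{j+1}]$.

Its sequence $\bar w_n$ is a sum of responses to the impulses $\omega h_if_ie_0$, $i\le m_j$. Apply Lemma 2.3 to each of them, with $k=i+1$, $c_n=\kappa_{n,i}$ and $\eta\le\beta\Lambda^{-3}\rho_{j+1}^{-1}$. For $n>m_j+\ell$, (4) allows us to replace $s_{i+1,n}$ by $s_n-t_{i+1}$. The total error is at most

$$Ca\big(\Lambda^{-6}\rho_{j+1}^{-2}+(\sqrt N+\sqrt\Theta)e^{-\Lambda}\big)\le a\Lambda^{-4}\rho_{j+1}^{-2}.$$

This gives the approximation in (P2) with

$$X=\sum_{i\le m_j}\omega h_if_i\,e^{(t_{j+1}^\circ-t_{i+1})B_{j+1}}X^{(i)},\qquad\|X^{(i)}-e_0\|\le\beta\Lambda^{-3}.$$

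The impulses before $I_j^+$ contribute a vector of norm at most $Ca/\Lambda^2$. For $i\in I_j^+$, Lemma 2.1 gives $(t_{j+1}^\circ-t_{i+1})/W_{j+1}\le C\Lambda^{-2}$. Hence $\|X-ae_0\|\le Ca/\Lambda^2\le a/25$. The induction is complete.

**Step 5: the weight of the tree.** By (13) and the bounds on the amplitudes in Step 3, the entries $\log_2P$, $\log_2W_j$ and $|\log_2(v_j/v_{j-1})|$ are at most $C\Lambda$. We also have $r_j\le C\Lambda^3\rho_j^2$ and (16). Thus the chosen tree has weight

$$\pi\ge\prod_{j\le q}c\,\Lambda^{-16}\rho_j^{-4}\sqrt{M/|J_j|}.$$

By (18), every node of $\mathcal N_{q+1}$ has $z\ge R_{q+1}$ at iterate $m_q+1$. Combining (11), (20), (12) and Lemma 4.3(iii), we get

$$D^2\ge\pi E_{q+1}\ge\prod_{j\le q}\frac{cK}{\Lambda^{31}\rho_j^{12}\sqrt{M|J_j|}}\ge\Big(\frac{cK\sqrt q}{\Lambda^{169}\sqrt{NM}}\Big)^q\ge\Big(\frac c{\Lambda^{180}}\sqrt{\frac\Theta{NM}}\Big)^q\ge(c\Lambda^{20})^q.$$

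This contradicts $D\le\Lambda$. □

### 4.3 The main result

**Theorem 4.1** *There exist an absolute constant $A$, a monotone $1$-Lipschitz operator $F:\ell^2\to\ell^2$ with $F(0)=0$, and a unit vector $y_0$ with the following property. For every integer $\beta\ge2$ there is $C_\beta>0$ such that every $(\beta,M)$-sequence $y_0,\dots,y_N$ for $F$, with $N\ge2$ and $1\le M\le N$, satisfies*

$$\Theta\le C_\beta NM(D\log N)^A,\qquad\|F(y_N)\|\ge\frac1{C_\beta\sqrt{NM}\,(D\log N)^A},$$

*where $D=\max_{n\le N}\|y_n\|$.*

*Proof* It suffices to consider (10), because dividing it by $7$ only rescales the $h_i$. By Lemma 4.4 and the definition of $\Lambda$, we have $\Lambda\le CD(\log N+\log\Lambda)$. Hence $\Lambda\le CD^2\log N$, which gives the first inequality.

Choose $\nu=2^{-s}$ with $c_1/2<\nu\sqrt{\Theta+1}\le c_1$, where $c_1=c_1(\beta)$ is small. Lemma 2.3 with $W=1/\nu$ and $\gamma=0$ shows that the $N$th iterate of this rotation has modulus at least $1/2$. Its weight is at least $c/s^2\ge c/\Lambda^2$. By (11) and Lemma 4.4,

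$$\|F(y_N)\|\ge c\nu/\Lambda\ge c(NM)^{-1/2}\Lambda^{-201}.$$

This gives the second inequality. □

**Corollary 4.1** *Run either method of Remark 2.1 on the problem of Theorem 4.1, with any nonnegative step sizes and any parameters in the stated ranges. Then either $\{y_n\}$ is unbounded, or*

$$\sum_{i<n}\lambda_i^2=O(n\log^An)\qquad\text{and}\qquad\liminf_{n\to\infty}\sqrt n\,(\log n)^A\|F(y_n)\|>0.$$

*Proof* If the sequence is bounded, apply Theorem 4.1 at every horizon with fixed $\beta$ and $M$, and use $\sum h_i^2\le\Theta$. □

**Remark 4.1** The rule of Yang and Liu keeps the iterates bounded and has best-iterate residual $O(n^{-1/2})$. By Corollary 4.1, no rule for their recursion that keeps the iterates bounded improves this worst-case exponent. This remains true if the rule makes unlimited trial evaluations of $F$ to select its parameters.

**Remark 4.2** Let $9\le M\le N$, with $N$ large. Run Algorithm 3.1 with parameter $\lfloor\min\{M/9,\,N/(72\log N)\}\rfloor$. It produces a $(4,M)$-sequence with $\|y_n-y^*\|\le3d$ and residual $O(Ld\sqrt{\log N/(NM)})$. Thus Theorem 4.1 is tight up to logarithmic factors in both $N$ and $M$. For $M$ of order $N^\mu$, $0\le\mu\le1$, the optimal exponent among balanced methods with uniformly bounded iterates is $(1+\mu)/2$.

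## 5 The case of saddle point problems

For a differentiable convex–concave function $\Phi$, write $F_\Phi=(\nabla_x\Phi,-\nabla_y\Phi)$. We transfer the lower bound by a smoothed version of the representations of monotone operators due to Krauss [18] and Fitzpatrick [19].

**Theorem 5.1** *Theorem 4.1 remains true with $F=F_\Phi$, where $\Phi:\ell^2\times\ell^2\to\mathbb R$ is convex–concave, has a $1$-Lipschitz gradient, and has a saddle point at the origin.*

*Proof* Write the operator (10) as $G-B$, as in Lemma 4.1, and put $\theta=1/6$. By (9), the set $\mathcal A=\{(x-\theta G(x),G(x)):x\in\ell^2\}$ is monotone. Define

$$\varphi(p,v)=\sup_{(p',v')\in\mathcal A}\{\langle p,v'\rangle+\langle p',v\rangle-\langle p',v'\rangle\}.$$

For $(p,v)\in\mathcal A$, monotonicity shows that the supremum is attained at $(p',v')=(p,v)$. Thus $\varphi$ is proper, convex and lower semicontinuous, and $(v,p)\in\partial\varphi(p,v)$ on $\mathcal A$. Put

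$$\Phi_0(x,y)=\min_{p,v}\Big\{\varphi(p,v)+\frac1{2\theta}\|x-p\|^2+\frac\theta2\|v\|^2-\langle v,y\rangle\Big\}.$$

This function is convex in $x$ and concave in $y$. After adding $\|y\|^2/(2\theta)$, it is a Moreau envelope in an equivalent Hilbert norm. It therefore has a Lipschitz gradient, and $F_{\Phi_0}(x,y)=((x-p)/\theta,v)$ at the minimizer $(p,v)$.

The minimizer is characterized by $((x-p)/\theta,\,y-\theta v)\in\partial\varphi(p,v)$. For $y=x$, this holds with $v=G(x)$ and $p=x-\theta G(x)$. Hence $\Phi(x,y)=\Phi_0(x,y)-\langle x,By\rangle$ satisfies $F_\Phi(x,x)=(F(x),F(x))$.

Every $(\beta,M)$-sequence for $F_\Phi$ starting at $(y_0,y_0)$ therefore consists of two copies of a $(\beta,M)$-sequence for $F$. Rescaling the variables and $\Phi$ by absolute constants completes the proof. □

## 6 Conclusions

For balanced single-call methods with bounded iterates, the best worst-case residual on unconstrained monotone Lipschitz problems is $(NM)^{-1/2}$ up to logarithmic factors. Self-adaptive steps can remove the need to know constants and can exploit favorable instances. Within this class, however, only a longer memory improves the worst-case exponent. This answers the question of [11] negatively for balanced methods with fixed memory and bounded iterates.

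We have not optimized the logarithmic factors. The proof uses both bounds on $\kappa_{n,i}$ in (3), so it does not treat two-call methods or averaging weights tending to one. It also does not exclude finite-horizon schedules whose intermediate iterates grow like a power of $N$.
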